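# How Much Convexification Can Safe Reinforcement Learning Afford? A Sharp Threshold for Augmented Lagrangian Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented Lagrangian-Guided Diffusion (ALGD) samples actions from a Boltzmann distribution whose energy penalizes the cost critic quadratically. Whether its coupled critic, policy and multiplier updates converge was left open. We show that the answer changes at a sharp threshold. Let $\rho$ be the penalty strength, $\beta$ the temperature and $D$ the range of the cost values. There is a universal constant $\kappa_*\in[1,36]$ with the following property for entropy-regularized critics. If $\rho D^2/\beta<\kappa_*$, a single-loop iteration reaches approximate equilibrium in every constrained MDP, with polynomial iteration bounds and, in finite MDPs, polynomial sample bounds. If $\rho D^2/\beta>\kappa_*$, computing an equilibrium to constant accuracy is PPAD-complete for all discount factors near one, even with a known model. Below the threshold, the penalty lowers no energy barrier by more than $4.5\beta$. Substantial convexification therefore rules out a general efficient convergence guarantee, unless PPAD is solvable in polynomial time.

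## 1. Introduction

Safe reinforcement learning (RL) seeks a policy of high return whose expected cumulative cost stays within a budget (Altman, 1999). Primal-dual methods enforce the budget with a multiplier, and they often oscillate. Cheng et al. (2026) propose ALGD, which uses an augmented Lagrangian of the critics as the energy of a diffusion policy. They argue that the added curvature stabilizes training, observe that large penalties hurt, and leave convergence and sample complexity open. This paper determines for which penalties such guarantees can exist (Table 1).

**Table 1.** Worst-case behavior as a function of $\kappa=\rho D^2/\beta$.

| Guidance | Critic at a fixed multiplier | Computing an equilibrium | Barrier reduction |
|---|---|---|---|
| Lagrangian, $\kappa=0$ (known) | Unique | Polynomial | None |
| $0<\kappa<\kappa_*$ | Unique | Polynomial | At most $4.5\beta$ |
| $\kappa>\kappa_*$ | Can be non-unique | PPAD-complete | At most $\kappa\beta/8$ |

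**Penalties on the Expected Cost.** The classical augmented Lagrangian penalizes the expected cost of the whole policy, and it is convex in the occupancy measure. Lu et al. (2026) prove last-iterate convergence for it. Ying et al. (2022) analyze the entropy-regularized Lagrangian without augmentation. Neither analysis covers a penalty applied to the critic of each action.

**Penalties on the Cost Critic.** Safety filters also act on individual critic values (Srinivasan et al., 2020), and Lee et al. (2022) show that they can make policy iteration cycle. Zhang et al. (2026) prove convergence of a state-wise augmented Lagrangian under a convexity assumption. Gan and Mandal (2026) prove NP-hardness of optimizing stationary policies under constraints on subprocesses. We ask only for a stationary point of the training dynamics, under a single constraint.

**Complexity of Equilibria.** Stationary equilibria of stochastic games are PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). Our problem has one agent and a smooth policy. Sufficiently smooth policy improvement is known to converge (Perkins and Precup, 2002), and we identify the exact boundary for ALGD. The form of the result follows the hard-core model, where the uniqueness and computational thresholds coincide (Weitz, 2006; Sly, 2010).

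We make three contributions. (1) We reduce the stability of the guided Bellman backup, over all constrained MDPs, to the boundedness of a convex set in $\mathbb R^3$. This defines $\kappa_*$. (2) Below $\kappa_*$, we prove finite-time and finite-sample bounds for the coupled dynamics, with no convexity assumption on the critics. (3) Above $\kappa_*$, we prove PPAD-completeness, so the obstruction applies to every algorithm that seeks these equilibria.

## 2. Preliminaries

**Notation.** A constrained MDP (CMDP) has measurable spaces $\mathcal S,\mathcal A$, a kernel $P$, a bounded reward $r(s,a)$, a cost $c(s,a)\in[0,c_{\max}]$, a discount $\gamma\in(0,1)$ and an initial distribution $d_0$. Cost values and the budget $h$ lie in $[0,D]$, where $D=c_{\max}/(1-\gamma)$. We fix a reference probability measure $\nu$ on $\mathcal A$, uniform when $\mathcal A$ is finite. The multiplier lies in $[0,\Lambda]$, and $\Pi$ is the projection onto this interval.

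**Guided Diffusion Policy.** Given a reward critic $Q$ and a cost critic $C$, ALGD targets the Boltzmann distribution, at temperature $\beta$, of
$$\mathcal L_A=-Q+\frac{[\lambda+\rho(C-h)]_+^2-\lambda^2}{2\rho}.$$
We measure rewards in units of $\beta$ and costs in units of $D$. Then $c\in[0,1-\gamma]$ and $h\in[0,1]$, and the target policy is
$$\pi(da|s)\propto e^{Q(s,a)-\psi_\lambda(C(s,a))}\nu(da),\qquad \psi_\lambda(C)=\frac\kappa2[C-\theta]_+^2,\tag{1}$$
where $\kappa=\rho D^2/\beta$. We call $\theta=h-\lambda/\kappa$ the *knot*.

**Problem Formulation.** Let $\mathcal X$ be the set of bounded measurable pairs $x=(V,W)$ on $\mathcal S$ with $0\le W\le1$, under the supremum norm. For $x\in\mathcal X$, put $Q=r+\gamma PV$ and $C=c+\gamma PW$, and define $\pi$ by (1). The *guided backup* is
$$(T_\lambda x)(s)=\big(\mathbb E_\pi Q-D_{\rm KL}(\pi\|\nu),\ \mathbb E_\pi C\big).\tag{2}$$
A pair $(x,\lambda)$ is an *$\varepsilon$-equilibrium* if
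$$\operatorname{Res}(x,\lambda):=\max\big\{\|T_\lambda x-x\|,\ |\lambda-\Pi(\lambda+d_0W-h)|\big\}\le\varepsilon ,$$
where $d_0W$ is the mean of $W$ under $d_0$. At an exact equilibrium, the critics evaluate the policy that they guide, and the multiplier is stationary. If $\lambda<\Lambda-\varepsilon$, the policy of an $\varepsilon$-equilibrium has true cost at most $h+\varepsilon+\varepsilon/(1-\gamma)$.

This model differs from the implementation of Cheng et al. in two ways. Their multiplier update averages over a replay buffer, while we use the distribution $d_0$ from their constraint. Their critic also omits the entropy term in (2). Without that term, fixed points can be non-unique even for $\rho=0$ (Asadi and Littman, 2017), so we keep it to isolate the effect of $\rho$. Theorem 3.2(c) covers the entropy-free critic as well.

> *For which penalty strengths can an equilibrium of the guided dynamics be reached efficiently?*

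## 3. Main Results

We first compute how critic errors propagate. We then locate the threshold, and finally analyze the coupled iteration below it.

### 3.1 When the Penalty Meets the Bellman Backup

Fix a $C^1$ penalty $\psi$. The *guided mean* of a bounded random vector $(C,v,w)$ is
$$\Big(\mathbb EC,\ \ \mathbb Ev+\operatorname{Cov}(\psi(C),\xi),\ \ \mathbb Ew+\operatorname{Cov}(C,\xi)\Big),\qquad \xi=v-\psi'(C)w.\tag{3}$$

**Proposition 3.1 (Propagation of critic errors).** *Perturb $(Q,C)$ at a state in a bounded direction $(v,w)$. The derivative of the backup (2) is given by the last two coordinates of the guided mean of $(C,v,w)$ under $\pi$.* See Appendix B.1.

> **Why can the penalty destabilize learning?** The slope $\psi'(C)$ acts as a multiplier that differs between actions. An error common to all cost estimates therefore changes the policy, which changes the cost estimates again.
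>
> For example, take one state, $\gamma=1/3$ and knot $0$. Let two actions have reward-cost pairs $(0,0)$ and $(\kappa/3,2/3)$. The backup sends $u=W-\frac12$ to $\frac13(u-\tanh(\kappa u/9))$. For $\kappa>36$, the equation $\tanh(\kappa u/9)=4u$ has a positive root, and the critic cycles between $u$ and $-u$. The multiplier is frozen throughout.

### 3.2 A Critical Penalty Strength

For $\psi(C)=\frac\kappa2[C-\theta]_+^2$, let $K(\kappa,\theta)$ be the smallest convex set that contains $[0,1]\times[-1,1]^2$ and is closed under guided means of finitely supported random vectors. Define
$$\kappa_*=\sup\Big\{\kappa>0:\ \sup_{\theta\in[0,1]}\operatorname{diam}K(\kappa,\theta)<\infty\Big\}.$$
This constant does not depend on any MDP or discount factor. The set $K$ plays the role of an extremal norm for a joint spectral radius (Rota and Strang, 1960).

**Theorem 3.2 (Sharp threshold).** *We have $1\le\kappa_*\le36$, and the following hold.*

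*(a) **(Stability.)** Let $\kappa<\kappa_*$. There are $M<\infty$ and $\zeta\in(0,1)$, depending only on $\kappa$ and $\Lambda$, such that in every CMDP, for all $\lambda\in[0,\Lambda]$, $x,y\in\mathcal X$ and $n\ge0$,*
$$\|T_\lambda^nx-T_\lambda^ny\|\le M\big(1-\zeta(1-\gamma)\big)^n\|x-y\|.$$
*In particular, $T_\lambda$ has a unique fixed point $x(\lambda)$.*

*(b) **(Hardness.)** Let $\kappa>\kappa_*$ be rational. There are $h$, $\Lambda$ and $\gamma_0<1$ such that, for every rational $\gamma\in[\gamma_0,1)$, there is $\varepsilon>0$ for which finding an $\varepsilon$-equilibrium of a finite CMDP is PPAD-complete. The hard instances have a bounded number of actions, bounded rewards and a strictly feasible policy. Moreover, some $T_\lambda$ with these parameters has two fixed points.*

*(c) **(Explicit regime.)** If $\kappa>36$, part (b) holds with $\gamma_0=1/3$ and two actions. It then also holds when the entropy term is removed from (2).*

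See Appendices B.2–B.4. The main difficulty is in (b). Just above $\kappa_*$, we know only that some deep MDPs amplify infinitesimal errors. The proof turns any such amplification into robust logic gates.

### 3.3 Algorithm and Finite-Sample Analysis

Start from $x_0=0$ and any $\lambda_0\in[0,\Lambda]$. At each step, choose $x_{k+1}\in\mathcal X$ and update the multiplier so that
$$\|x_{k+1}-T_{\lambda_k}x_k\|\le\varepsilon_0,\qquad \lambda_{k+1}=\Pi\big(\lambda_k+\alpha(d_0W_k-h)\big).\tag{4}$$
The tolerance $\varepsilon_0$ allows for regression and sampling error. For instance, a diffusion policy $\hat\pi$ with $D_{\rm KL}(\hat\pi\|\pi)\le\delta^2\le1$ at every state contributes $O(\delta)$ (Appendix B.1).

Put $H=1/(1-\gamma)$ and $R=(1+\|r\|_\infty)H$. The symbol $\lesssim$ hides constants depending only on $\kappa$ and $\Lambda$.

**Theorem 3.3 (Convergence of the coupled dynamics).** *Let $\kappa<\kappa_*$ and $\alpha=\alpha_0/H^2$, where $\alpha_0=\alpha_0(\kappa,\Lambda)>0$ is small enough.*

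*(a) In every CMDP, the iterates (4) satisfy*
$$\Big(\frac1n\sum_{k<n}\operatorname{Res}(x_k,\lambda_k)^2\Big)^{1/2}\lesssim R\sqrt{\frac Hn}+H\varepsilon_0.\tag{5}$$
*If $\varepsilon_0=0$, then $\operatorname{Res}(x_k,\lambda_k)\to0$ along the whole sequence.*

*(b) In a finite CMDP, store $m$ independent transitions per state-action pair, and run (4) with exact backups of the empirical model. For $p\in(0,1/2)$, with probability at least $1-p$, the residuals in the true CMDP satisfy (5) with $\varepsilon_0=R\sqrt{\log(|\mathcal S||\mathcal A|m/p)/m}$.*

Accuracy $\varepsilon$ thus takes $O(R^2H/\varepsilon^2)$ iterations and $\widetilde O(|\mathcal S||\mathcal A|R^2H^2/\varepsilon^2)$ samples. With bounded rewards and fixed $\gamma$ and $\varepsilon$, the problem passes at $\kappa_*$ from a constant number of backups to PPAD-completeness. See Appendix B.5.

## 4. Consequences

*Question 1: Can a subcritical penalty convexify the landscape?* **Only by a bounded amount.**

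**Corollary 4.1.** *In the original units, the following hold for every $\kappa>0$.*

*(a) For each $\lambda$ there is $\lambda'\ge0$ such that $\mathcal L_A-(-Q+\lambda'C)$ has oscillation at most $\kappa\beta/8$. For $\kappa\le\kappa_*$, every energy barrier is therefore within $4.5\beta$ of that of an ordinary Lagrangian.*

*(b) The policy of an exact equilibrium with $\lambda<\Lambda$ is feasible. Its entropy-regularized return is within $\beta\kappa^2/(32(1-\gamma))$ of the constrained optimum.*

Cheng et al. use $\rho=1$ and $\gamma=0.99$. With $c_{\max}=1$, these values fall under Theorem 3.2(c) whenever $\beta\le277$.

*Question 2: Would a different penalty avoid the obstruction?* **Only an affine one does so at all temperatures.**

**Corollary 4.2.** *Let $\varphi$ be continuous on $[0,1]$, of class $C^2$ outside a finite set, and not affine. Fix a rational $\gamma\in(0,1)$. For every sufficiently small $\beta$, there is $\varepsilon>0$ such that finding an $\varepsilon$-fixed point of the backup with penalty $\varphi/\beta$ is PPAD-hard.*

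For an affine penalty of slope $\lambda$, the function $V-\lambda W$ follows soft value iteration, which contracts at every temperature. Both corollaries are proved in Appendix B.6.

*Question 3: Does hardness contradict the tractability of CMDPs?* **No.** An equilibrium is generally not the constrained optimum. In a one-step problem with three distinct costs above the knot, (1) is not the Boltzmann policy of any ordinary Lagrangian at the same temperature. The invariance argument of Cheng et al. (2026, Theorem 3.2(b)) applies complementary slackness to each action, whereas the constraint provides it only in expectation.

## 5. Conclusion

The worst-case behavior of augmented Lagrangian guidance is governed by $\rho D^2/\beta$. Below a universal threshold, the plain iteration converges, but the penalty changes energy barriers by only a few multiples of the temperature. Above it, finding an equilibrium is PPAD-complete. Appendix A lists the limitations.

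## Appendix A. Limitations and Future Directions

We do not determine the numerical value of $\kappa_*$ or the behavior at $\kappa=\kappa_*$. Hardness is a worst-case statement and does not predict failure on a particular benchmark. Theorem 3.3 treats one constraint. It takes the error of a neural critic or score network as an input and does not bound it.

## Appendix B. Theoretical Analysis

### B.1 Proof of Proposition 3.1

With $Z=\int e^{Q-\psi(C)}d\nu$, the backup equals $(\log Z+\mathbb E_\pi\psi(C),\ \mathbb E_\pi C)$. The derivative of $\log Z$ is $\mathbb E\xi$, and that of $\log(d\pi/d\nu)$ is $\xi-\mathbb E\xi$. The two coordinates therefore have derivatives
$$\mathbb E\xi+\mathbb E[\psi'(C)w]+\operatorname{Cov}(\psi(C),\xi)\qquad\text{and}\qquad\mathbb Ew+\operatorname{Cov}(C,\xi).$$
These agree with (3). ∎

Using $\hat\pi$ in place of $\pi$ in (2) gives $(\log Z+\mathbb E_{\hat\pi}\psi(C)-D_{\rm KL}(\hat\pi\|\pi),\ \mathbb E_{\hat\pi}C)$. Pinsker's inequality then yields the remark after (4).

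We will use two further facts.

**General distributions.** The mean of a bounded random vector lies in the convex hull of its range, and (3) depends on finitely many means. Hence $K(\kappa,\theta)$ contains the mean and the guided mean of every bounded random vector with values in it.

**Rescaling.** For $\ell>0$, the map $(C,v,w)\mapsto(a+\ell C,v,\ell w)$ preserves convex combinations. It carries guided means for $(\kappa,\theta)$ to guided means for $(\kappa/\ell^2,a+\ell\theta)$, because it leaves $\psi(C)$ and $\xi$ unchanged.

### B.2 Proof That $1\le\kappa_*\le36$

**Lower bound.** Let $\kappa=1$. Use the coordinates $z=(u,w)$ with $u=2v-w$, and put $\chi(C)=2\psi(C)-C$. Then $|\chi'|\le1$ and $\xi=(u-\chi'(C)w)/2$. The guided mean sends $z$ to
$$z'=\bar z+\big(\operatorname{Cov}(\chi(C),\xi),\operatorname{Cov}(C,\xi)\big),\qquad \bar z=\mathbb Ez.$$
Let $\sigma^2=\operatorname{Var}C\le1/4$ and $\tau^2=\mathbb E|z-\bar z|^2$. Up to a constant, $\xi=\xi_0-\psi'(C)\bar w$ with $|\xi_0|\le|z-\bar z|/\sqrt2$.

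By Cauchy–Schwarz, $\xi_0$ contributes a vector of length at most $\sigma\tau$. The other term changes the first coordinate by at most $\sigma^2|\bar w|$, and multiplies $\bar w$ by $1-\operatorname{Cov}(C,\psi'(C))\in[0,1]$. Thus $|z'|\le(1+\sigma^2)|\bar z|+\sigma\tau$, which gives
$$|z'|^2\le\big((1+\sigma^2)^2+\sigma^2\big)\mathbb E|z|^2\le(1+\tfrac{13}4\sigma^2)\,\mathbb E|z|^2.$$

Let $f(C)=10+200C(1-C)\le60$. The set $\{|z|^2\le f(C),\ 0\le C\le1\}$ is bounded and convex, and it contains the initial box. For a random vector in this set,
$$|z'|^2\le(1+\tfrac{13}4\sigma^2)\big(f(\mathbb EC)-200\sigma^2\big)\le f(\mathbb EC).$$
So it contains $K(1,\theta)$ for all $\theta\in[0,1]$, and $\kappa_*\ge1$.

**Upper bound.** Let $\theta=0$ and $(\frac12,z)\in K$, now with $z=(v,w)$. Convex combinations with $(0,0,0)$ and $(1,0,0)$ give $(\frac16,z/3)$ and $(\frac56,z/3)$. Their guided mean with equal weights is $(\frac12,z')$, where $w'=(\frac13-\frac\kappa{27})w$. For $\kappa>36$, iterating shows that $K$ is unbounded. ∎

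### B.3 Proof of Theorem 3.2(a)

First suppose $\theta\in[0,1]$. Choose $\kappa'>\kappa$ for which the sets $K(\kappa',\cdot)$ are uniformly bounded, and write $\sqrt{\kappa'/\kappa}=1+2\eta$. Rescaling gives a convex set
$$\widetilde K\supseteq[-\eta,1+\eta]\times[-1,1]^2$$
that is closed under guided means for $(\kappa,\theta)$. Its last two coordinates are bounded by some $M_0=M_0(\kappa)$.

Put $\zeta=\eta/(1+\eta)$, $\gamma'=\gamma+\zeta(1-\gamma)$ and $q=\gamma/\gamma'\le1-\zeta(1-\gamma)$. Let $x\ne y$. Apply $T_\lambda^n$ along the segment from $y$ to $x$, and fix a point on that segment. Let $W_n$ be the cost component there, and let $z_n$ be the derivative along the segment divided by $\|x-y\|$. We claim that
$$(W_n(s),\,q^{-n}z_n(s))\in\widetilde K\quad\text{for all }s.$$

The claim holds for $n=0$. Assume it for $n$. Averaging over $P(\cdot|s,a)$ gives $(\bar W,q^{-n}\bar z)\in\widetilde K$. Write
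$$C=c+\gamma\bar W=\gamma'\bar W+(1-\gamma')Y,\qquad Y=\frac{c-(\gamma'-\gamma)\bar W}{1-\gamma'}\in[-\eta,1+\eta].$$
A convex combination with $(Y,0,0)$ shows that $\widetilde K$ contains
$$(C,\gamma'q^{-n}\bar z)=(C,q^{-n-1}\gamma\bar z).$$
Here $\gamma\bar z$ is the normalized derivative of $(Q,C)$. Taking the guided mean over actions proves the claim for $n+1$, by Proposition 3.1 and the linearity of (3) in $(v,w)$. Hence $\|z_n\|\le M_0q^n$, and we integrate along the segment.

The remaining case is $\theta<0$. On $[0,1]$, the penalty then equals the one with knot $0$ plus an affine function of slope $\mu=\kappa|\theta|\le\Lambda$. Replacing $(r,V)$ by $(r-\mu c,V-\mu W)$ reduces to knot $0$, at the cost of a factor $(1+\Lambda)^2$.

Finally, a power of $T_\lambda$ is a contraction of the complete space $\mathcal X$. This gives the unique fixed point. ∎

### B.4 Proof of Theorem 3.2(b) and (c)

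In Lemmas B.1–B.3, $\psi$ is any continuous, non-affine function on $[0,1]$ that is $C^2$ outside a finite set. Points of $(0,1)$ outside that set are called *smooth*. There are two smooth points with different slopes.

**Gadgets.** Let $X=\mathbb R\times[0,1]$ and $o=(0,\frac12)$. Let $\Phi(A_1,\dots,A_m)$ be the backup (2) of $m$ actions with critic pairs $A_i\in X$. For $\gamma\in(0,1]$, a *gadget* is a map $X\to X$ built from the identity and the constants by finitely many operations of two kinds:

- convex combinations;
- *decisions* $\Phi\big((r_1,c_1)+\gamma F_1,\dots,(r_m,c_m)+\gamma F_m\big)$, where the $F_i$ are gadgets, $r_i\in\mathbb R$ and $c_i\in[0,1-\gamma]$.

Gadgets are closed under composition. For $\gamma<1$, a gadget is a fragment of a CMDP. The identity is an input state, a decision is a state, and a convex combination is a distribution over states. A constant $p$ is an absorbing state with reward-cost pair $(1-\gamma)p$. Duplicating all actions equally leaves $\Phi$ unchanged, so all states can share one action set.

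A gadget is *regular* if, at input $o$, every cost argument of every decision is smooth. It is then $C^2$ near $o$. Define
$$\mathcal J_\gamma=\{DF(o):\ F\text{ is a regular gadget with }F(o)=o\}.$$
This set is convex, contains $0$ and $I$, and is closed under products.

Two gadgets will recur. A *transport* is a map $z\mapsto y+t(z-x)$ with $0\le t<1$. It equals $tz+(1-t)p$ for $p=(y-tx)/(1-t)$, so it is a gadget whenever $p\in X$. This holds if the cost coordinate of $y$ lies in $[t,1-t]$. If also $t\le\gamma$, the transport is an admissible argument of a decision.

A *coin* is a decision with the two arguments
$$(\psi(y_i)-\bar\psi,\ y_i)+t_i(z-o),\qquad i=1,2,$$
where $y_1,y_2$ are smooth and bars denote averages over $i$. At $o$, its policy is uniform and its value is $(0,\bar y)$. By Proposition 3.1, its Jacobian is
$$\sum_{i=1}^2\frac{t_i}2\left[I+\begin{pmatrix}\psi(y_i)-\bar\psi\\ y_i-\bar y\end{pmatrix}\begin{pmatrix}1&-\psi'(y_i)\end{pmatrix}\right].\tag{6}$$
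For $t_1=t_2=t$, this matrix is triangular and has the eigenvalue
$$t\Big(1-\tfrac14(y_2-y_1)\big(\psi'(y_2)-\psi'(y_1)\big)\Big).\tag{7}$$
A subsequent transport returns the value to $o$ and multiplies the Jacobian by a positive scalar.

**Lemma B.1 (All linear maps).** *The set $\mathcal J_\gamma$ contains a neighborhood of $0$. If it is unbounded, it equals $\mathbb R^{2\times2}$.*

*Proof.* Let $\mathcal C$ be the closure of the cone generated by $\mathcal J_\gamma$. It is convex and closed under products. In (6), take $t_1>0$ small, $t_2=0$, $y_1=y$ and $y_2=y-2\delta$. For small $\delta$ of either sign, this gives
$$I+\delta N_y+o(\delta)\in\mathcal C,\qquad N_y=\begin{pmatrix}\psi'(y)\\1\end{pmatrix}\begin{pmatrix}1&-\psi'(y)\end{pmatrix},\qquad N_y^2=0.$$
Set $\delta=s/k$, take the $k$-th power and let $k\to\infty$. Then $I+sN_y\in\mathcal C$ for every real $s$.

Choose smooth points $y,y'$ with different slopes. In the basis $(\psi'(y),1),(\psi'(y'),1)$, the two families are the upper and lower unitriangular matrices, which generate $SL_2(\mathbb R)$. That group is closed under negation and spans $\mathbb R^{2\times2}$, so $\mathcal C=\mathbb R^{2\times2}$. A dense convex cone in finite dimension is the whole space. Thus $\mathcal J_\gamma$ is convex and absorbing, and it contains an operator-norm ball of some radius $b>0$.

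Now let $J\in\mathcal J_\gamma$ have norm $L$, and choose unit vectors $u,v$ with $u^\top Jv=L$. For all unit vectors $e,e'$,
$$(b\,eu^\top)\,J\,(b\,ve'^\top)=b^2L\,ee'^\top\in\mathcal J_\gamma.$$
If $L$ can be arbitrarily large, convex combinations of these matrices exhaust $\mathbb R^{2\times2}$. ∎

Next put $f(z)=\big(\frac12(3z_1-z_1^3),\,0\big)$ and $B=[-1.1,1.1]\times[-0.1,0.1]$.

**Lemma B.2 (A bistable stage).** *Suppose $\mathcal J_\gamma=\mathbb R^{2\times2}$. There are an integer $n$ and gadgets $g_+,g_-$, each ending in a decision, such that in the coordinates $z=2^n(x-o)$,*
$$|g_\pm(z)\mp f(z)|_\infty\le0.01\,|z|_\infty\quad\text{on }B.\tag{8}$$

*Proof.* Move the origin to $o$. Let $\mathcal F$ consist of the limits, in $C^1$ on compact sets, of maps $2^nF_n(2^{-n}z)$ with $F_n$ a gadget fixing $0$. This class contains all linear maps. It is closed under composition and convex combinations, and hence under sums.

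We first find a regular gadget $E$ that fixes $0$, has zero Jacobian there, and has a nonzero second derivative along $e_1$. Let $S$ be a coin with $y_1=y_2$, $t_1=t>0$ and $t_2=0$, followed by a transport to $o$. Its Jacobian is $\tau I$ for some $\tau\in(0,1)$. Along $e_1$, its first coordinate is a positive multiple of $\log((1+e^{tz_1})/2)$, whose second derivative is nonzero. Let $N$ be a regular gadget fixing $0$ with Jacobian $-\tau I$. Then $(S+N)/2$ and $(\tau\,\mathrm{id}+N)/2$ both have zero Jacobian, and their second derivatives along $e_1$ differ. One of them serves as $E$. Let $\mathsf q$ be its quadratic Taylor term.

We now amplify $E$, as in Koenigs' linearization argument. Take a regular gadget $A$ fixing $0$ with Jacobian $2I$, and set $F_n=A^n\circ E$. For $z$ in a compact set, let $p_j=A^j(E(2^{-n}z))$. Then $p_0=O(4^{-n})$ and $|p_{j+1}|\le2|p_j|(1+O(|p_j|))$. By induction, $|p_j|=O(2^j4^{-n})$ uniformly for $j\le n$, once $n$ is large. Therefore
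$$DA^n(p_0)=\prod_{j<n}\big(2I+O(|p_j|)\big)=2^n\big(I+O(2^{-n})\big).$$
Also $DE(2^{-n}z)=2^{-n}(D\mathsf q(z)+o(1))$. The derivative of $2^nF_n(2^{-n}z)$ thus converges to $D\mathsf q$ uniformly on compact sets, so $\mathsf q\in\mathcal F$.

Since $\mathsf q(e_1)\ne0$, composing with linear maps gives $(z_1^2,0)\in\mathcal F$. The identity $4z_1^3=(z_1+z_1^2)^2-(z_1-z_1^2)^2$ then gives $\pm f/\gamma\in\mathcal F$. Follow their approximants by the one-action decision $x\mapsto(1-\gamma)o+\gamma x$. The resulting maps fix $0$ and converge to $\pm f$ in $C^1(B)$, which implies (8) for large $n$. ∎

We reduce from **Pure-Circuit**, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). An instance is a set of nodes, each the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
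- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Lemma B.3 (Amplification implies hardness).** *Let $\gamma<1$ be rational and $\mathcal J_\gamma$ unbounded. There are $\varepsilon_1>0$ and a polynomial-time map from Pure-Circuit instances to finite CMDPs, with bounded rewards and boundedly many actions, such that every $\varepsilon_1$-fixed point of the backup decodes to a solution. This remains true for every penalty uniformly within $\varepsilon_1$ of $\psi$. Moreover, the backup for $\psi$ has two fixed points in some CMDP.*

*Proof.* Work in the coordinates of Lemma B.2.

**Step 1: Dynamics of one stage.** By (8), $g_\pm$ maps $B$ into $B'=[-1.011,1.011]\times[-0.011,0.011]$. The map $g_+$ preserves the cone $\{z\in B:|z_2|\le z_1\}$. On this cone, it multiplies $z_1$ by at least $1.08$ when $z_1\le0.9$, and it returns a first coordinate of at least $0.97$ when $z_1\ge0.9$. The mirrored statements hold on the opposite cone.

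**Step 2: A comparator.** For $a\in(0,\frac12]$ and $k\ge1$, let $\Gamma_\pm(u)=g_\pm(g_+^k(au))$. The input $u$ will be an average of node values plus $(\pm\frac12,0)$. Hence $au$ is a convex combination of node values and a bounded constant.

All rewards used, and the size of the action set, are bounded independently of $a$, $k$ and the circuit. Any approximate fixed point with residual at most $1$ satisfies
$$\|V\|_\infty\le\frac{\|r\|_\infty+\log|\mathcal A|+1}{1-\gamma}.$$
So $u$ ranges over a bounded set independent of $a$ and $k$, even after a small rounding of the parameters. Choose $a$ so that $au\in B$ on that set. Then choose $k$ with $0.4a(1.08)^k>0.9$.

By Step 1, $\Gamma_\pm(u)$ always lies in $B'$. If $|u_1|\ge0.4$ and $|u_2|\le0.02$, its first coordinate has magnitude at least $0.97$ and the sign of $\pm u_1$.

**Step 3: Gates.** Represent each node by the final state of a comparator. For a NOR gate with inputs $z,z'$, use
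$$\Gamma_-\big(\tfrac12(z+z')+(\tfrac12,0)\big).$$
For a PURIFY gate with input $z$, use $\Gamma_+(z+(\frac12,0))$ and $\Gamma_+(z-(\frac12,0))$.

There are only three fragments, and each is finite and acyclic apart from its absorbing states. On the bounded set above, their outputs depend uniformly continuously on the CMDP parameters, the penalty values and the Bellman residuals. Round the parameters to rationals and choose $\varepsilon_1$ so that each output is within $0.005$ of its ideal value. These choices do not depend on the circuit.

Every node of an $\varepsilon_1$-fixed point now has $|z_1|\le1.02$ and $|z_2|\le0.02$. Decode it as $1$ if $z_1\ge0.9$, as $0$ if $z_1\le-0.9$, and as $\bot$ otherwise.

At a NOR gate, two inputs equal to $0$ give $u_1\le-0.4$, and an input equal to $1$ gives $u_1\ge0.44$. At a PURIFY gate, one of $z_1\pm\frac12$ has magnitude at least $\frac12$. If $|z_1|\ge0.9$, both have magnitude at least $0.4$ and the sign of $z_1$. Step 2 shows that all gates are satisfied.

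**Step 4: Two fixed points.** Feed an unrounded $\Gamma_+$ its own output. It maps each box $\{0.9\le\pm z_1\le1.02,\ |z_2|\le0.02\}$ into itself. Brouwer's theorem gives a fixed point in each box, and each extends to a fixed point of the backup. ∎

**Lemma B.4 (Supercritical penalties amplify).** *If $\kappa>\kappa_*$, there are a rational knot $\theta\in[0,1)$ and $\gamma_0<1$ such that $\mathcal J_\gamma$ is unbounded for all $\gamma\in[\gamma_0,1)$. If $\kappa>36$, we may take $\theta=0$ and $\gamma_0=1/3$.*

*Proof.* For $\kappa>36$, take the coin with $y_1=\frac16$, $y_2=\frac56$ and $t_1=t_2=\frac13$. Its transports use constants of cost $0$ and $1$, and it fixes $o$. Its eigenvalue (7) is $\frac13-\frac\kappa{27}<-1$, so the powers of its Jacobian are unbounded.

In general, choose $\kappa'\in(\kappa_*,\kappa)$. There are knots $\theta_j\to\theta_\infty$ and points of $K(\kappa',\theta_j)$ whose norms tend to infinity. Each such point is the root of a finite tree of convex combinations and guided means, with leaves in the initial box.

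Put $\ell=\sqrt{\kappa'/\kappa}$ and $t=(1-\ell)/4$. Choose a rational $\theta$ within $t/2$ of $2t+\ell\theta_\infty$. Rescale the $j$-th tree by $C\mapsto\theta+\ell(C-\theta_j)$. It becomes a tree for the fixed penalty $(\kappa,\theta)$, and for large $j$ all its first coordinates lie in $(t,1-t)$. Shift these coordinates by a common tiny amount so that none equals $\theta$. The root depends continuously on the shift, so the roots can be kept unbounded.

Take $\gamma=1$, and let $b$ be the radius from Lemma B.1. We claim that each vertex $(W,z)$ of such a tree has a regular gadget $F$ such that $F(o)$ has cost coordinate $W$ and
$$DF(o)e_1=\tfrac{bt}2\,z.$$
This follows by induction on the tree.

- At a leaf, $|z|\le\sqrt2$, so $\frac b2ze_1^\top\in\mathcal J_1$. Follow the corresponding gadget by the transport to $(0,W)$ with factor $t$.
- At a convex combination, combine the gadgets with the same weights.
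- At a guided mean with positive weights $\pi_i$, write $F_i(o)=(Q_i,C_i)$. Use a decision with rewards $r_i=\log\pi_i-Q_i+\psi(C_i)$. Its policy at $o$ is $(\pi_i)$, so Proposition 3.1 applies.

Transport the root back to $o$ with factor $t$. Since $b$ and $t$ do not depend on $j$, the set $\mathcal J_1$ is unbounded. By Lemma B.1, it contains $3I$.

In a gadget with this Jacobian, recursively replace each decision argument $(r_i,0)+F_i$ by $(r_i,0)+(1-\gamma)F_i(o)+\gamma F_i$. This gives a regular gadget for discount $\gamma$ with the same values at $o$. Its Jacobian tends to $3I$ as $\gamma\to1$, so its powers are unbounded for all $\gamma$ near $1$. ∎

**Fixing the multiplier.** Take $\theta$ from Lemma B.4 and a rational $h\in(\theta,1)$. Put $\lambda^\circ=\kappa(h-\theta)$ and $\Lambda=\lambda^\circ+1$.

Add a state $s_0$ to the CMDP of Lemma B.3. Its two actions lead to absorbing states and have the constant critic pairs $(0,0)$ and $(r_0,1)$. Its cost value is
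$$p(\lambda)=\big(1+e^{\psi_\lambda(1)-\psi_\lambda(0)-r_0}\big)^{-1}.$$
This is strictly decreasing on $[0,\Lambda]$, because $\psi_\lambda(1)-\psi_\lambda(0)=\int_0^1[\lambda+\kappa(C-h)]_+dC$ and $h<1$. Choose $r_0$ so that $p(\lambda^\circ)=h$. Then $\lambda^\circ$ is the only zero of the continuous function $\lambda-\Pi(\lambda+p(\lambda)-h)$ on $[0,\Lambda]$.

Let $d_0$ put mass $1-\varepsilon$ on $s_0$ and spread the rest uniformly. Round $r_0$ to within $\varepsilon$. At an $\varepsilon$-equilibrium, $|d_0W-p(\lambda)|=O(\varepsilon)$ uniformly over circuits. By compactness, a sufficiently small constant $\varepsilon\le\varepsilon_1$ forces $\lambda$ so close to $\lambda^\circ$ that $\sup_{[0,1]}|\psi_\lambda-\psi_{\lambda^\circ}|\le\varepsilon_1$. Lemma B.3 now decodes a solution. The first action at $s_0$ gives a strictly feasible policy once $\varepsilon<h$.

**Membership in PPAD.** The map $(x,\lambda)\mapsto(T_\lambda x,\Pi(\lambda+d_0W-h))$ preserves the box given by $|V|\le(\|r\|_\infty+|\mathcal A|)/(1-\gamma)$, $0\le W\le1$ and $0\le\lambda\le\Lambda$. It is Lipschitz and can be evaluated to any precision in polynomial time. Finding a point of small residual for such a map lies in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010). This proves (b).

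**Part (c).** For $\kappa>36$, the construction uses only coins and one-action decisions, so two actions suffice. Their policies at $o$ are uniform, where the entropy term and its first derivative vanish. Removing that term therefore changes none of the values or Jacobians at $o$. In Lemma B.2, the function $\log((1+e^u)/2)$ becomes $u/(1+e^{-u})$, whose second derivative at $0$ is also nonzero. The rest of the proof is unchanged. ∎

### B.5 Proof of Theorem 3.3

**Step 1: Regularity.** Put $q=1-\zeta/H$. Summing the bound of Theorem 3.2(a) gives
$$\|y-x(\lambda)\|\lesssim H\|T_\lambda y-y\|\qquad(y\in\mathcal X).\tag{9}$$
The derivative of the backup in $\lambda$ is
$$-\big(\operatorname{Cov}(\psi_\lambda(C),\partial_\lambda\psi_\lambda(C)),\ \operatorname{Cov}(C,\partial_\lambda\psi_\lambda(C))\big).$$
On $[0,1]$, the oscillations of $\psi_\lambda$ and $\partial_\lambda\psi_\lambda$ are at most $\Lambda+\kappa$ and $1$. So $T_\lambda x$ is $O(1)$-Lipschitz in $\lambda$, and by (9), $x(\lambda)$ is $O(H)$-Lipschitz. The formula in B.1 bounds the reward backup by $\|Q\|_\infty+\Lambda+\kappa$, so $\|x(\lambda)\|\lesssim R$.

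**Step 2: Tracking.** Let $e_k=\|x_k-x(\lambda_k)\|$ and $\delta_k=|\lambda_{k+1}-\lambda_k|$. With $T=T_{\lambda_k}$,
$$x_k-T^kx_0=\sum_{j<k}\big(T^{k-1-j}x_{j+1}-T^{k-1-j}Tx_j\big),\qquad \|x_{j+1}-Tx_j\|\lesssim\varepsilon_0+\sum_{i=j}^{k-1}\delta_i.$$
Theorem 3.2(a) therefore gives
$$e_k\lesssim Rq^k+H\varepsilon_0+H\sum_{i<k}q^{k-1-i}\delta_i.$$
Take Euclidean norms over $k<n$ and apply Young's convolution inequality:
$$\|e\|_2\lesssim E+H^2\|\delta\|_2,\qquad E:=R\sqrt H+H\varepsilon_0\sqrt n.\tag{10}$$

**Step 3: A potential for the multiplier.** Write $x(\lambda)=(V(\lambda),W(\lambda))$. The function $g(\lambda)=d_0W(\lambda)-h$ is $O(H)$-Lipschitz and bounded by $1$. Let $G$ be an antiderivative of $g$. The projection satisfies $(d_0W_k-h)(\lambda_{k+1}-\lambda_k)\ge\delta_k^2/\alpha$, so
$$G(\lambda_{k+1})-G(\lambda_k)\ge\delta_k^2/\alpha-e_k\delta_k-O(H)\delta_k^2.$$
The left side sums to at most $\Lambda$. By (10),
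$$\big(1/\alpha-O(H^2)\big)\|\delta\|_2^2\le\Lambda+O(E)\|\delta\|_2.$$
For small $\alpha_0\le1$, this yields $\|\delta\|_2/\alpha\lesssim E+H\lesssim E$, and hence $\|e\|_2\lesssim E$.

The critic residual is $O(e_k)$. The multiplier residual is at most $\delta_k/\alpha$, since $\alpha\le1$. This proves (5). If $\varepsilon_0=0$, the squared residuals are summable, so they tend to zero.

**Step 4: Samples.** Let hats denote the empirical model. Apply Hoeffding's inequality to the deterministic functions $x(\lambda)$, with $\lambda$ on a grid of spacing $m^{-1/2}$. A union bound and Step 1 show that, with probability at least $1-p$,
$$\sup_{\lambda}\|(\widehat P-P)x(\lambda)\|\lesssim\varepsilon_0.$$
By Proposition 3.1, the backup is $O(1)$-Lipschitz in $(Q,C)$. Applying (9) in the empirical model gives $\sup_\lambda\|\hat x(\lambda)-x(\lambda)\|\lesssim H\varepsilon_0$.

Steps 2 and 3, applied to the empirical model with zero tolerance, bound $\|x_k-\hat x(\lambda_k)\|$ and the multiplier residual in root mean square by $O(R\sqrt{H/n})$. The multiplier residual does not involve $P$, and the true critic residual is $O(\|x_k-x(\lambda_k)\|)$. The triangle inequality proves (b). ∎

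### B.6 Proof of Corollaries 4.1 and 4.2

**Corollary 4.1(a).** The chord of $\psi_\lambda$ over $[0,1]$ has slope $\lambda'\ge0$. It exceeds $\psi_\lambda(C)$ by an amount between $0$ and $\kappa C(1-C)/2\le\kappa/8$. Multiplying by $\beta$ restores the original units.

**Corollary 4.1(b).** At the equilibrium, $V$ and $W$ are the regularized return and the cost of $\pi$. Stationarity with $\lambda<\Lambda$ gives $d_0W\le h$ and $\lambda(d_0W-h)=0$.

Let $U=V-\lambda W$. Let $\mathcal B$ be the soft Bellman optimality operator for the reward $r-\lambda c$, with fixed point $U^*$. Then $\mathcal BU-U=D_{\rm KL}(\pi\|\pi^+)$, where $\pi^+\propto e^{Q-\lambda C}\nu$.

The function $\psi_\lambda(C)-\lambda C$ is minimized at $h$ and has oscillation at most $\kappa/2$. Hoeffding's lemma thus bounds the divergence by $\kappa^2/32$. Since $\mathcal B$ is a $\gamma$-contraction, $U^*\le U+H\kappa^2/32$. Every feasible policy has regularized return at most
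$$d_0U^*+\lambda h\le d_0V+H\kappa^2/32.$$

**Corollary 4.2.** Let $\psi=\varphi/\beta$, and choose smooth points $y_1,y_2$ with different slopes. Use a coin with $t_1=t_2=t$, followed by a transport to $o$ with factor $t'$. Admissibility involves only cost coordinates, so $t,t'>0$ can be chosen independently of $\beta$. By (7), the Jacobian has an eigenvalue of order $1/\beta$. For small $\beta$, the set $\mathcal J_\gamma$ is therefore unbounded, and Lemma B.3 applies. ∎
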